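\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Eff}{\operatorname{Eff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}

\title{Efficiency Limits of Encoder Embedding for\\ Weighted Graphs and Node Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoder embedding of a weighted graph depends on how the edge weights are transformed before they are averaged. In this paper, we determine how much of the Bayes error exponent the best transformations can retain, in the worst case over weak-signal block models with $K$ classes. With one transformation, the retained fraction has order $K^{-4}$, up to a logarithmic factor. A second transformation raises it to order $K^{-2}$. After that the gain is only linear: for $2\le r\le K(K+1)/2$ transformations the fraction has order $r/K^2$, and it is asymptotic to $2r/K^2$ as $r$ grows. The guarantees follow from versions of the real and complex plank theorems for quadratic forms of arbitrary rank, and two families of examples show that they cannot be improved.
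\end{abstract}

\section{Introduction}

A weighted graph records a number for each pair of vertices, such as a count, a similarity, or a p-value. The scale of these numbers is largely a matter of choice. Applying a logarithm, a threshold, or any other function to the weights produces another graph on the same vertices, and this choice affects every embedding computed from it.

The one-hot graph encoder embedding \citep{GEE} represents a vertex by its average edge weight to each of the $K$ classes. \citet{Shen} extended it to general pairwise functions, proved a central limit theorem, and studied when discriminant analysis is optimal among classifiers of the embedding. That paper observes that the embedding itself may lose information, and it lists the choice of metric and the use of several general graphs as future work. Several graphs can be combined by concatenating their embeddings \citep{Fusion}. For binary block models nothing is lost \citep{Principal}, so the question is specific to weighted graphs.

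The closest earlier results concern spectral methods. \citet{Gallagher} compare particular weight transformations through the Chernoff information of the limiting normal distributions. \citet{Dhara} show that in the censored block model, one encoding matrix usually misses the exact recovery threshold while two reach it, and \citet{Gaudio} reach the threshold with one matrix per edge label. To our knowledge, it has remained unknown how large the loss can be when the transformations are chosen optimally.

This manuscript answers that question for the encoder embedding in the weak-signal regime, where the normal limit determines the error exponent. Let $\Eff(K,r)$ be the worst-case fraction of the Bayes exponent retained by the best $r$ transformations. We prove that, for absolute constants $c,C>0$,
\begin{align}
\frac{c}{K^4}&\le \Eff(K,1)\le \frac{C\log^3K}{K^4},\label{main1}\\
\frac{c\,r}{K^2}&\le \Eff(K,r)\le \frac{2r}{K(K-1)}\qquad\text{for } 2\le r\le \frac{K(K+1)}{2},\label{main2}
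\end{align}
and that $\Eff(K,r)=(2+o(1))\,r/K^2$ as $r\to\infty$ in this range. Thus discriminant analysis on a single encoder embedding may need nearly $K^4$ times as many labeled vertices as the Bayes classifier, however the weights are transformed. A second transformation improves the worst case by a factor of nearly $K^2$.

The guarantees reduce to finding a short vector at which many quadratic forms are all large. The contrast between real and complex vectors in such problems is known from the plank theorems of \citet{Bang} and \citet{Ball}, which treat forms of rank one, and from the Gaussian rounding bounds of \citet{Luo}, which treat any rank. Our forms have rank up to $K$. For $r=1$ and $r=2$, Gaussian rounding gives $K^{-6}$ and $K^{-4}$, and the plank theorems applied to leading eigenvectors give $K^{-5}$ and $K^{-3}$. To reach $K^{-4}$ and $K^{-2}$, we solve the plank problem around a random center and show that the solution inherits enough of that randomness.

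\section{Weighted Graph Model and Encoder Efficiency}

\subsection{Model Definition}

Let $K\ge2$, let $\nu$ be a probability distribution on $\mathbb{R}$, and let $L^2_0(\nu)$ be the Hilbert space of square-integrable functions with mean zero. Fix bounded functions
\begin{align*}
f_{yk}=f_{ky}\in L^2_0(\nu),\qquad y,k\in[K].
\end{align*}
Given the labels, the edge weights are independent, and an edge between classes $y$ and $k$ has density $1+\varepsilon f_{yk}$ with respect to $\nu$. The parameter $\varepsilon>0$ is the signal strength. This is a weighted stochastic block model, and it is an instance of the general graph model of \citet{Shen} with a random pairwise function.

There are $m=Kn$ labeled vertices, with labels $V_1,\ldots,V_m$ and $n$ vertices in each class. A test vertex has a uniformly distributed label $Y$, and $A=(A_1,\ldots,A_m)$ denotes its edge weights to the labeled vertices. The error of a classifier is the probability that its output differs from $Y$.

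\subsection{The Encoder Transformation}

\begin{definition}
Given bounded measurable functions $\phi_1,\ldots,\phi_r$, the encoder embedding $Z\in\mathbb{R}^{K\times r}$ has entries
\begin{align*}
Z_{kl}=\frac1n\sum_{j=1}^m \phi_l(A_j)\,1(V_j=k).
\end{align*}
We write $\T\subset L^2_0(\nu)$ for the span of the centered functions $\phi_l-\int\phi_l\,d\nu$.
\end{definition}

The case $r=1$ is the embedding of \citet{Shen} applied to the transformed graph. For larger $r$, it is the concatenation used by \citet{Fusion}, before normalization.

\subsection{Efficiency}

Let $\Pi_\T$ be the orthogonal projection onto $\T$. The separation of two classes, before and after embedding, is
\begin{align*}
D_{yy'}=\sum_{k=1}^K\|f_{yk}-f_{y'k}\|^2,\qquad
D_{yy'}(\T)=\sum_{k=1}^K\|\Pi_\T(f_{yk}-f_{y'k})\|^2 .
\end{align*}
Let $\Delta$ and $\Delta(\T)$ be the respective minima over $y\ne y'$.

\begin{definition}
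The worst-case efficiency of $r$ transformations is
\begin{align*}
\Eff(K,r)=\inf_{(\nu,f):\,\Delta>0}\ \ \sup_{\phi_1,\ldots,\phi_r}\ \frac{\Delta(\T)}{\Delta}.
\end{align*}
\end{definition}

The transformations are chosen with full knowledge of the model. Theorem~\ref{thm:error} shows that $\Delta(\T)/\Delta$ is exactly a ratio of error exponents.

\section{Asymptotic Theorems}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and
\begin{align*}
M=K(K-1)/2,\qquad N=K(K+1)/2 .
\end{align*}

\subsection{Assumptions}

Statements about the classification error use the following assumptions:
\begin{itemize}
\item $K$, $\nu$, the functions $f_{yk}$, and the transformations are fixed as $n\to\infty$;
\item $\varepsilon\to0$ and $n\varepsilon^2\to\infty$.
\end{itemize}
Under the second assumption, a single edge carries little information while all edges together identify the class. It includes the scale $\varepsilon^2\asymp(\log n)/n$, at which the error is polynomially small.

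We say that a classifier has \emph{degree at most $q$} if it is a function of the signs of polynomials whose degrees sum to at most $q$. Linear and quadratic discriminant analysis have degree bounded independently of $n$, whatever their fitted parameters. This remains true when $Z$ is first normalized to unit length.

\subsection{Discriminant Analysis}

\begin{theorem}\label{thm:error}
Let $L_n(x)$ denote a quantity of the form $\exp\{-n\varepsilon^2(x/8+o(1))\}$.
\begin{itemize}
\item[(a)] Linear discriminant analysis on $Z$, with population parameters, has error at most $L_n(\Delta(\T))$.
\item[(b)] Every sequence of classifiers of $Z$ with bounded degree has error at least $L_n(\Delta(\T))$. If the law of $(\phi_1,\ldots,\phi_r)$ under $\nu$ has a nonzero absolutely continuous part, this holds for all classifiers of $Z$.
\item[(c)] The Bayes error based on the whole vector $A$ is $L_n(\Delta)$.
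\end{itemize}
\end{theorem}

\begin{proof}
After an affine change of coordinates and removal of redundant ones, we may assume that the $\phi_l$ form an orthonormal basis of $\T$.

(a) In class $y$, the array $Z/\varepsilon$ has mean $\mu_y=(\langle f_{yk},\phi_l\rangle)_{k,l}$, and $\|\mu_y-\mu_{y'}\|^2=D_{yy'}(\T)$. The vector $(\phi_l(A_j))_l$ is bounded and has covariance $I+O(\varepsilon)$. Hence, for a unit vector $\theta$ and fixed $t\ge 0$,
\begin{align*}
\log E\exp\{n\varepsilon^2t\langle\theta,Z/\varepsilon-\mu_y\rangle\}=n\varepsilon^2(t^2/2+O(\varepsilon)).
\end{align*}
Markov's inequality and an arbitrarily fine finite net of directions give
\begin{align*}
\Prob(\|Z/\varepsilon-\mu_y\|\ge t\mid Y=y)\le\exp\{-n\varepsilon^2(t^2/2+o(1))\}.
\end{align*}
Linear discriminant analysis selects the nearest mean in a norm that is Euclidean up to a factor $1+O(\varepsilon)$. An error therefore requires $\|Z/\varepsilon-\mu_y\|\ge(1-O(\varepsilon))\sqrt{\Delta(\T)}/2$, which proves (a).

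(b) Let $y,y'$ attain $\Delta(\T)$, and put $h_k=\Pi_\T(f_{y'k}-f_{yk})/2$. Let $Q$ and $Q'$ be the laws of $A$ under which the edges to class $k$ are independent with densities
\begin{align*}
1+\varepsilon(f_{yk}+h_k)\qquad\text{and}\qquad 1+\varepsilon(f_{y'k}-h_k),
\end{align*}
respectively. Under $Q$, the log-likelihood ratio of $Q$ against class $y$ has variance $O(n\varepsilon^2)$ and mean
\begin{align*}
n\varepsilon^2\Big(\frac12\sum_k\|h_k\|^2+o(1)\Big)=n\varepsilon^2(\Delta(\T)/8+o(1)).
\end{align*}
By Chebyshev's inequality, an event with $Q$-probability at least $1/3$ has probability at least $L_n(\Delta(\T))$ in class $y$. The same holds for $Q'$ and class $y'$. It thus suffices to show that the classifiers $g_n$ satisfy
\begin{align}\label{eq:same}
Q(g_n=y)-Q'(g_n=y)\to0,
\end{align}
because then $Q(g_n\ne y)\ge1/3$ or $Q'(g_n\ne y')\ge1/3$ for all large $n$.

The embedding has the same mean under $Q$ and $Q'$. Let $\Xi_n$ be $\sqrt n$ times its deviation from that mean. Under either law, each edge distribution is a mixture that gives weight $1-O(\varepsilon)$ to $\nu$. Write $\Xi_n=\Xi_n'+\Xi_n''$, where $\Xi'_n$ is the contribution to $\sqrt n Z$ of the edges drawn from the component $\nu$. The remainder $\Xi_n''$ has mean zero and variance $O(\varepsilon)$. Given the component indicators and the other edges, the $K$ rows of $\Xi_n'$ are independent normalized sums of $(1-o_P(1))n$ i.i.d.\ vectors with a fixed law. Hence $\Xi_n$ converges in distribution to a standard normal $\Xi$ under both $Q$ and $Q'$.

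When the summands have an absolutely continuous part, the i.i.d.\ central limit theorem holds in total variation. This is Prokhorov's theorem; see \citet{Bally} for the multivariate form. It gives \eqref{eq:same} for all classifiers.

Now let the $g_n$ have bounded degree, and express their polynomials in terms of $\Xi_n$. Discard the constant ones and scale the others to have unit coefficient norm. Every subsequence has a further subsequence on which the number of polynomials and the map from signs to labels are fixed, and each polynomial converges to a nonzero polynomial. The limits vanish at $\Xi$ with probability zero. The vector of signs then has the same limiting law under $Q$ and $Q'$, which gives \eqref{eq:same}.

(c) Take $\T$ to be the span of all $f_{yk}$. Part (a) gives the upper bound. In this case $Q=Q'$, so \eqref{eq:same} holds for every function of $A$, which gives the lower bound.
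\end{proof}

Some restriction in (b) is necessary. If $\phi_1$ takes finitely many rationally independent values, then its exact average encodes the entire histogram of those values, and an arbitrarily complicated classifier can decode it.

The same efficiency is also relevant at a fixed signal strength. Suppose $\varepsilon=1$ and all densities lie in $[1/\Lambda,\Lambda]$. Then the variance of any function under any edge law is within a factor $\Lambda$ of its variance under $\nu$. So the leading term of the Chernoff information between the normal approximations of $Z$, which is the type of criterion used by \citet{Gallagher}, is within a factor $\Lambda$ of $nD_{yy'}(\T)/8$.

\subsection{One Transformation}

We first restate the problem in terms of quadratic forms. Identify the span of the $f_{yk}$ with $\mathbb{R}^d$, where $d\le N$. Its elements are bounded functions, so all of them are admissible transformations. Let $\bX_y$ be the $K\times d$ matrix with rows $f_{y1},\ldots,f_{yK}$. For each of the $M$ pairs $i=(y,y')$ with $y<y'$, put
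\begin{align*}
\bB_i=\frac{\bX_y-\bX_{y'}}{\|\bX_y-\bX_{y'}\|_F},\qquad \bS_i=\bB_i^T\bB_i .
\end{align*}
Each $\bS_i$ is a \emph{unit form}, by which we mean a real positive semidefinite matrix of trace one. For $\T\subset\mathbb{R}^d$,
\begin{align}\label{eq:ratio}
\frac{D_{yy'}(\T)}{D_{yy'}}=\tr(\bS_i\Pi_\T),\qquad\text{so}\qquad
\frac{\Delta(\T)}{\Delta}\ge\min_i\tr(\bS_i\Pi_\T).
\end{align}
Moreover, if $\T$ contains the real and imaginary parts of a nonzero $u\in\mathbb{C}^d$, then
\begin{align}\label{eq:vector}
\tr(\bS_i\Pi_\T)=\|\bB_i\Pi_\T\|_F^2\ge\frac{\|\bB_iu\|^2}{\|u\|^2}=\frac{u^*\bS_iu}{\|u\|^2}.
\end{align}
We write $\lambda_i$ for the largest eigenvalue of $\bS_i$, and $v_i$ for a corresponding real unit eigenvector. In the three lemmas below, $M$ and $d$ are arbitrary positive integers.

\begin{lemma}\label{lem:small}
Let $u$ be a random vector in $\mathbb{R}^d$ or $\mathbb{C}^d$. Suppose that for all real orthonormal vectors $e_1,\ldots,e_s$,
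\begin{align*}
\Prob(|\langle u,e_j\rangle|\le1\text{ for all }j\le s)\le\beta .
\end{align*}
If $\bS$ is a unit form with all eigenvalues at most $1/(4s)$, then $\Prob(u^*\bS u\le1/2)\le4^s\beta$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $\bS$ with eigenvalues $a_j$, and let $J=\{j:|u_j|\le1\}$. Let $U$ be the sum of $a_{j_1}\cdots a_{j_s}$ over ordered tuples of distinct indices in $J$. Since $\sum_ja_j=1$, the hypothesis gives $E(U)\le\beta$. If $u^*\bS u\le1/2$, then $\sum_{j\in J}a_j\ge1/2$. Removing fewer than $s$ indices from $J$ leaves total weight at least $1/4$, so $U\ge4^{-s}$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:real}
For any unit forms $\bS_1,\ldots,\bS_M$ on $\mathbb{R}^d$, there is $u\in\mathbb{R}^d$ with
\begin{align*}
\|u\|^2\le CM(M+d),\qquad u^T\bS_iu\ge1\quad\text{for all }i.
\end{align*}
\end{lemma}

\begin{proof}
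For $x\in\mathbb{R}^d$, choose signs $\theta_i\in\{-1,1\}$ maximizing $\|x+\sum_i\theta_iv_i\|$, with ties broken in a fixed order. Write $z(x)=\sum_i\theta_iv_i$ and $u(x)=x+z(x)$. As in \citet{Bang}, flipping one sign gives $\|u-2\theta_iv_i\|^2\le\|u\|^2$, so $|\langle u,v_i\rangle|\ge1$. Consequently,
\begin{align}\label{eq:bang}
u(x)^T\bS_iu(x)\ge\lambda_i,\qquad\|u(x)\|\le\|x\|+M .
\end{align}
Adding the inequalities $\|x+z(x)\|^2\ge\|x+z(x')\|^2$ and $\|x'+z(x')\|^2\ge\|x'+z(x)\|^2$ gives $\langle z(x)-z(x'),x-x'\rangle\ge0$. Hence
\begin{align}\label{eq:expand}
\langle u(x)-u(x'),x-x'\rangle\ge\|x-x'\|^2 .
\end{align}

Now take $x\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=128M$. Fix orthonormal $e_1,e_2$, and condition on the component of $x$ orthogonal to them. By \eqref{eq:expand}, the points of the remaining plane at which $|\langle u,e_1\rangle|\le1$ and $|\langle u,e_2\rangle|\le1$ form a set of diameter at most $2\sqrt2$. This set has area at most $8$, so its probability is at most $2/\sigma^2$.

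Apply Lemma~\ref{lem:small} with $s=2$. With probability at least $1-32M/\sigma^2=3/4$, every form with $\lambda_i\le1/8$ has $u^T\bS_iu>1/2$. The other forms have $u^T\bS_iu\ge1/8$ by \eqref{eq:bang}. Also, $\|x\|^2\le2\sigma^2d$ with probability at least $1/2$. On the intersection of these events, $\sqrt8\,u(x)$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:one}
For every $K\ge2$, we have $\Eff(K,1)\ge c/K^4$.
\end{theorem}

\begin{proof}
Let $\T$ be spanned by the vector of Lemma~\ref{lem:real}. Apply \eqref{eq:ratio} and \eqref{eq:vector}, noting that $M+d\le K^2$.
\end{proof}

In short, the choice of signs handles every form with a large eigenvalue. Because the map $x\mapsto u(x)$ expands distances, it preserves the randomness that handles all other forms.

\subsection{Two Transformations}

Two real transformations amount to one complex transformation. Maximizing a product of linear forms is an established approach to plank problems \citep{Ortega}, and here we do so around a random center. The resulting map need not expand distances, so we use a weaker property that holds along complex lines.

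\begin{lemma}\label{lem:complex}
For any unit forms $\bS_1,\ldots,\bS_M$ on $\mathbb{R}^d$, there is $u\in\mathbb{C}^d$ with
\begin{align*}
\|u\|^2\le C(M+dM^{1/8}),\qquad u^*\bS_iu\ge1\quad\text{for all }i.
\end{align*}
\end{lemma}

\begin{proof}
Put $\psi(u)=\sum_i\log|\langle u,v_i\rangle|^2$. For $x\in\mathbb{C}^d$, define
\begin{align*}
\Phi(x)=\|x\|^2+\max_u\{\psi(u)-\|u-x\|^2\}=\max_u\{\psi(u)-\|u\|^2+2\operatorname{Re}\langle x,u\rangle\}.
\end{align*}
The maximum is finite and is attained at some $u(x)$. The function $\Phi$ is convex, and $2u(x)$ is a subgradient at $x$. In particular, $u(x)=\nabla\Phi(x)/2$ almost everywhere, so $u$ is measurable.

Let $\zeta$ be uniform on the complex unit circle. We use Jensen's formula, $E\log|a+\zeta b|=\log\max(|a|,|b|)$.

\emph{Deterministic bounds.} Replace the maximizer $u=u(x)$ by $u+\zeta v_i$ and average over $\zeta$. The penalty $\|u-x\|^2$ increases by one, the $i$th term of $\psi$ becomes nonnegative, and no other term decreases. Maximality therefore gives $\log|\langle u,v_i\rangle|^2\ge-1$. Next, differentiating the objective along $t\mapsto tu$ at $t=1$ gives $\|u\|^2=M+\operatorname{Re}\langle x,u\rangle$. Thus
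\begin{align}\label{eq:plank}
u(x)^*\bS_iu(x)\ge\lambda_i/e,\qquad\|u(x)\|\le\|x\|+\sqrt M .
\end{align}
Finally, for any $w\in\mathbb{C}^d$, use $u(x)+\zeta w$ as a candidate in the first expression for $\Phi(x+\zeta w)$. Averaging gives
\begin{align}\label{eq:disc}
E\,\Phi(x+\zeta w)\ge\Phi(x)+\|w\|^2 .
\end{align}

\emph{Small-ball bound.} Let $x$ have density proportional to $\exp(-\|x\|^2/\sigma^2)$, where $\sigma\ge1$. Set $s=64$ and $R=\sigma^{9/8}$. Fix real orthonormal vectors $e_1,\ldots,e_s$ with complex span $\mathcal E$, and condition on the component $x^\perp$ of $x$ orthogonal to $\mathcal E$. Define
\begin{align*}
\mathcal X=\{p\in\mathcal E:\ \|p\|\le R,\ \ |\langle u(x^\perp+p),e_j\rangle|\le1\text{ for all }j\le s\},
\end{align*}
and let $\mathcal C$ be the closed convex hull of $\mathcal X$.

At a point of $\mathcal X$, the function $p\mapsto\Phi(x^\perp+p)$ has a subgradient of norm at most $2\sqrt s=16$. Hence
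\begin{align*}
\Phi(x^\perp+p)\le\Phi(x^\perp+p')+32R
\end{align*}
for $p\in\mathcal X$ and $p'\in\mathcal C$. By convexity and continuity, this extends to all $p\in\mathcal C$. In view of \eqref{eq:disc}, the set $\mathcal C$ contains no circle $\{p'+\zeta w:|\zeta|=1\}$ with $\|w\|>\sqrt{32R}$.

Suppose $\mathcal C$ has positive volume in $\mathcal E\cong\mathbb{R}^{2s}$. By the theorem of \citet{John}, it contains an ellipsoid whose dilation by $2s$ about its center contains $\mathcal C$. If $s+1$ semi-axes of this ellipsoid exceeded $\sqrt{32R}$, their real span $\mathcal L$ would satisfy $\mathcal L\cap\sqrt{-1}\,\mathcal L\ne\{0\}$, by counting dimensions. Then $\mathcal L$ would contain a complex line, and the ellipsoid would contain a forbidden circle. So at least $s$ semi-axes are at most $\sqrt{32R}$, and the others are at most $R$. Since $s$ is an absolute constant, the volume of $\mathcal C$ is at most $CR^{3s/2}$.

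The component of $x$ in $\mathcal E$ has density at most $\sigma^{-2s}$. By Markov's inequality, its norm exceeds $R$ with probability at most $C(\sigma/R)^{2s}$. The hypothesis of Lemma~\ref{lem:small} therefore holds with
\begin{align*}
\beta=CR^{3s/2}\sigma^{-2s}+C(\sigma/R)^{2s}=C\sigma^{-20}+C\sigma^{-16}.
\end{align*}

\emph{Choice of the center.} Take $\sigma^2$ to be a sufficiently large constant multiple of $M^{1/8}$, so that $4^s\beta M\le1/4$. With probability at least $3/4$, every form with $\lambda_i\le1/256$ has $u^*\bS_iu>1/2$. The others have $u^*\bS_iu\ge1/(256e)$ by \eqref{eq:plank}. Also, $\|x\|^2\le2\sigma^2d$ with probability at least $1/2$. On the intersection, a constant multiple of $u(x)$ has the required properties.
\end{proof}

A direct application with $d\asymp K^2$ would lose the factor $M^{1/8}$. We avoid this loss by using the fact that all $M$ forms come from differences of only $K$ matrices.

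\begin{theorem}\label{thm:two}
For every $K\ge2$, we have $\Eff(K,2)\ge c/K^2$.
\end{theorem}

\begin{proof}
Every metric space with $K$ points has a $3$-spanner with at most $CK^{3/2}$ edges \citep{Spanner}. This is a graph in which any two points are joined by a path of length at most three times their distance. Take such a graph for the metric $\|\bX_y-\bX_{y'}\|_F$, and set $\tau^2=1/(32\log(4M))$.

For each spanner edge $i$, collect the right singular vectors of $\bB_i$ whose singular values exceed $\tau/3$. There are at most $9/\tau^2$ of them. Let $\W$ be the span of all collected vectors. The triangle inequality along spanner paths gives
\begin{align*}
\dim\W\le CK^{3/2}\log K,\qquad\|\bB_i\Pi_{\W^\perp}\|_{op}\le\tau\quad\text{for every pair }i .
\end{align*}
Apply Lemma~\ref{lem:complex} in $\W$ to the nonzero forms $\Pi_\W\bS_i\Pi_\W$, each divided by its trace. Since $M^{1/8}\dim\W\le CK^{7/4}\log K$, we obtain $u_0$ in the complexification of $\W$ with
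\begin{align*}
\|u_0\|^2\le CK^2,\qquad\|\bB_iu_0\|^2\ge\|\bB_i\Pi_\W\|_F^2\quad\text{for every }i .
\end{align*}
If $\W=\{0\}$, we simply take $u_0=0$.

Let $h$ be a real standard normal vector in $\W^\perp$, and let $u=u_0+h$. Then
\begin{align*}
E\|\bB_iu\|^2=\|\bB_iu_0\|^2+\|\bB_i\Pi_{\W^\perp}\|_F^2\ge1 .
\end{align*}
The quantity $\|\bB_iu\|$ is a $\tau$-Lipschitz function of $h$. By the Gaussian Poincar\'e inequality, its mean is at least $\sqrt{1-\tau^2}\ge3/4$. Gaussian concentration then gives
\begin{align*}
\Prob(\|\bB_iu\|\le1/2)\le\exp\{-1/(32\tau^2)\}=\frac1{4M}.
\end{align*}
Also, $\|h\|^2\le2d$ with probability at least $1/2$. So some $u$ has $\|u\|^2\le CK^2$ and $\|\bB_iu\|\ge1/2$ for all $i$. Take its real and imaginary parts as the two transformations, and apply \eqref{eq:ratio} and \eqref{eq:vector}.
\end{proof}

\subsection{Many Transformations}

For larger $r$, we choose all but two transformations at random, in the manner of \citet{JL}. The last two repair the pairs for which the random choice fails. For this we use the complex plank theorem of \citet{Ball}: if $v_i$ are finitely many unit vectors in $\mathbb{C}^d$ and $t_i\ge0$ satisfy $\sum_it_i^2=1$, then some unit vector $u$ has $|\langle u,v_i\rangle|\ge t_i$ for all $i$.

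\begin{theorem}\label{thm:many}
For $5\le r\le N$,
\begin{align*}
\Eff(K,r)\ge\frac{r-2-2\sqrt{r\log r}}{N}.
\end{align*}
\end{theorem}

\begin{proof}
We may assume that the numerator is positive. We may also assume $d>r$, since otherwise $\T=\mathbb{R}^d$ loses nothing. Put $p=r-2$. Let $\bG$ be a $d\times p$ standard normal matrix, and let $\Pi$ be the projection onto its column space. Rotation invariance gives $E(\bG\bG^T\mid\Pi)=d\,\Pi$. If $a_j$ are the eigenvalues of $\bS_i$, then Jensen's inequality yields, for $\theta>0$,
\begin{align*}
E\,e^{-\theta d\tr(\bS_i\Pi)}\le E\,e^{-\theta\tr(\bG^T\bS_i\bG)}=\prod_j(1+2\theta a_j)^{-p/2}\le e^{-\theta p+\theta^2p\lambda_i}.
\end{align*}
Call the pair $i$ bad if $d\tr(\bS_i\Pi)<p-2\sqrt{p\log p}$. Taking $\theta=\sqrt{(\log p)/p}\,/\lambda_i$ shows that this has probability at most $p^{-1/\lambda_i}$.

Let $T$ be the sum of $1/\lambda_i$ over the bad pairs. Since $p\ge3$, the function $t\mapsto tp^{-t}$ is decreasing for $t\ge1$. Hence $E(T)\le M/p$, and we fix an outcome with $T\le M/p$. If there are bad pairs, apply the complex plank theorem to them with $t_i^2=1/(\lambda_iT)$. It gives a unit vector $u$ with
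\begin{align*}
u^*\bS_iu\ge\lambda_it_i^2=1/T\ge p/N
\end{align*}
for every bad pair. Let $\T$ be spanned by the columns of $\bG$ and the real and imaginary parts of $u$. The bad pairs are covered by \eqref{eq:vector}, and all other pairs have $\tr(\bS_i\Pi_\T)\ge(p-2\sqrt{p\log p})/N$. The result follows from \eqref{eq:ratio}.
\end{proof}

For $r\ge50$, this bound is at least $r/(3K^2)$. Since $\Eff(K,r)$ is nondecreasing in $r$, Theorem~\ref{thm:two} covers $2\le r<50$. This proves the lower bounds in \eqref{main1} and \eqref{main2}. By \eqref{eq:ratio}, each construction retains the stated fraction for every pair of classes simultaneously.

\section{Extremal Examples}

We now give two models that limit every choice of transformations. In both, $\nu$ is uniform on $[0,1]$, and $\mathbb{R}^d$ is identified with the span of the orthonormal functions $a\mapsto\sqrt2\cos(\pi ja)$ for $j=1,\ldots,d$. One may equally take $\nu$ uniform on $d+1$ points.

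\subsection{A Hub Model}

In the first model, only the edges that touch class $K$ are informative. Given $x_1,\ldots,x_K\in\mathbb{R}^d$, set
\begin{align*}
f_{yK}=f_{Ky}=x_y\quad\text{for }y\le K,\qquad f_{yk}=0\quad\text{for }y,k<K .
\end{align*}

\begin{theorem}\label{thm:hub}
For every $K\ge2$, there is a hub model with $d=O(\log K)$ and $\Delta>0$ in which every single transformation satisfies
\begin{align*}
\frac{\Delta(\T)}{\Delta}\le\frac{C\log^3K}{K^4}.
\end{align*}
\end{theorem}

\begin{proof}
By increasing $C$, we may assume that $K$ is large. Let $d=\lceil48\log K\rceil$, and draw the $x_y$ independently from $\mathcal N(0,I_d)$. The bound $\Prob(\chi^2_d\le d/2)\le e^{-d/16}$ and Markov's inequality show that each of the events
\begin{align}\label{eq:points}
\min_{y\ne y'}\|x_y-x_{y'}\|^2\ge d,\qquad\sum_y\|x_y\|^2\le4Kd
\end{align}
has probability at least $3/4$.

Let $\delta=C_1(\log K)^2/K^2$, where $C_1$ is a large constant, and let $b=\lfloor(K-1)/2\rfloor$. For a fixed unit vector $u$, the numbers $\xi_y=\langle u,x_y\rangle$ are independent and standard normal. Except with probability $e^{-cK}$, at least half of $\xi_1,\ldots,\xi_b$ lie in $[-1,1]$. If those values are more than $\delta$ apart, the intervals of length $\delta$ centered at them are disjoint and have total normal probability at least $cb\delta$. The next $b$ values all avoid these intervals with probability at most $e^{-cb^2\delta}$. Therefore
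\begin{align*}
\Prob\Big(\min_{y<y'<K}|\xi_y-\xi_{y'}|>\delta\Big)\le e^{-cK}+e^{-cC_1\log^2K},
\end{align*}
where $c$ does not depend on $C_1$.

For large $K$, the unit sphere has a net of mesh $\delta/(4\sqrt{Kd})$ with at most $K^{3d}\le e^{150\log^2K}$ points. Choose $C_1$ with $cC_1>150$. With probability tending to one, every net point $u$ then has a pair $y<y'<K$ with $|\langle u,x_y-x_{y'}\rangle|\le\delta$. Fix an outcome for which \eqref{eq:points} also holds. Since $\|x_y-x_{y'}\|\le4\sqrt{Kd}$, we get
\begin{align*}
\min_{y<y'<K}|\langle u,x_y-x_{y'}\rangle|\le2\delta\qquad\text{for all }u\in\mathbb{R}^d\text{ with }\|u\|\le1 .
\end{align*}
Any unit vector in $L^2_0(\nu)$ projects to such a $u$. Two classes below $K$ differ only in their edges to class $K$, so $\Delta(\T)\le4\delta^2$ whenever $\dim\T\le1$. On the other hand, $\Delta\ge d$ by \eqref{eq:points}. The ratio is at most $4\delta^2/d\le C\log^3K/K^4$.
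\end{proof}

Only the edges to class $K$ enter this argument. The bound therefore persists even if the transformation may depend on the class of the labeled endpoint.

\subsection{An Orthogonal Model}

In the second model, $d=N$ and the functions $f_{yk}$ with $y\le k$ are orthonormal.

\begin{theorem}\label{thm:orth}
In the orthogonal model, any $r$ transformations satisfy
\begin{align*}
\frac{\Delta(\T)}{\Delta}\le\frac{2r}{K(K-1)}.
\end{align*}
\end{theorem}

\begin{proof}
For $y\ne y'$, the functions $f_{yk}$ and $f_{y'k}$ are orthonormal for every $k$, so $\Delta=2K$. Any vectors $a_1,\ldots,a_K$ satisfy $\sum_{y<y'}\|a_y-a_{y'}\|^2\le K\sum_y\|a_y\|^2$. Applying this for each $k$, followed by Bessel's inequality, gives
\begin{align*}
M\Delta(\T)\le\sum_{y<y'}D_{yy'}(\T)\le K\sum_{y,k}\|\Pi_\T f_{yk}\|^2\le2K\sum_{y\le k}\|\Pi_\T f_{yk}\|^2\le2Kr .
\end{align*}
Dividing by $M\Delta$ completes the proof.
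\end{proof}

Theorems~\ref{thm:hub} and~\ref{thm:orth} give the upper bounds in \eqref{main1} and \eqref{main2}. If $r\to\infty$ with $r\le N$, then $K\to\infty$ as well, and Theorems~\ref{thm:many} and~\ref{thm:orth} give $\Eff(K,r)=(2+o(1))\,r/K^2$.

\section{Conclusion}

This paper determined how far the encoder embedding of a weak-signal block model can be improved by transforming the edge weights. Discriminant analysis uses the embedding efficiently, but a single embedding may retain only about $K^{-4}$ of the Bayes exponent. Two embeddings always retain order $K^{-2}$, and order $K^2$ embeddings are necessary and sufficient to guarantee a constant fraction.

These are worst-case statements, and particular models may lose nothing. They concern equal class sizes and transformations of observed weights. They do not restrict pairwise functions computed from observed vertex attributes, which have access to more information. The guarantees also assume that the model is known when the transformations are chosen, and we have not optimized the constants for small $r$.

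Several questions remain. The bounds for one transformation differ by a factor of $\log^3K$, and we do not know which side is correct. It would also be useful to find efficient algorithms for the transformations in Theorems~\ref{thm:one} and~\ref{thm:two}, and to decide whether the factor $M^{1/8}$ in Lemma~\ref{lem:complex} can be removed for arbitrary forms.

\begin{thebibliography}{99}

\bibitem[Alth\"ofer et~al.(1993)]{Spanner}
Alth\"ofer I, Das G, Dobkin D, Joseph D, Soares J (1993) On sparse spanners of weighted graphs. Discrete \& Computational Geometry 9:81--100.

\bibitem[Ball(2001)]{Ball}
Ball K (2001) The complex plank problem. Bulletin of the London Mathematical Society 33:433--442.

\bibitem[Bally and Caramellino(2016)]{Bally}
Bally V, Caramellino L (2016) Asymptotic development for the CLT in total variation distance. Bernoulli 22:2442--2485.

\bibitem[Bang(1951)]{Bang}
Bang T (1951) A solution of the ``plank problem''. Proceedings of the American Mathematical Society 2:990--993.

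\bibitem[Dhara et~al.(2022)]{Dhara}
Dhara S, Gaudio J, Mossel E, Sandon C (2022) The power of two matrices in spectral algorithms. arXiv:2210.05893.

\bibitem[Gallagher et~al.(2019)]{Gallagher}
Gallagher I, Jones A, Bertiger A, Priebe CE, Rubin-Delanchy P (2019) Spectral embedding of weighted graphs. arXiv:1910.05534.

\bibitem[Gaudio and Liu(2024)]{Gaudio}
Gaudio J, Liu H (2024) Spectral recovery in the labeled SBM. arXiv:2408.13075.

\bibitem[John(1948)]{John}
John F (1948) Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R.~Courant on his 60th Birthday. Interscience, pp 187--204.

\bibitem[Johnson and Lindenstrauss(1984)]{JL}
Johnson WB, Lindenstrauss J (1984) Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics 26:189--206.

\bibitem[Luo et~al.(2007)]{Luo}
Luo ZQ, Sidiropoulos ND, Tseng P, Zhang S (2007) Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM Journal on Optimization 18:1--28.

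\bibitem[Ortega-Moreno(2021)]{Ortega}
Ortega-Moreno O (2021) The complex plank problem, revisited. arXiv preprint.

\bibitem[Shen(2024)]{Shen}
Shen C (2024) Encoder embedding for general graph and node classification. arXiv:2405.15473.

\bibitem[Shen et~al.(2021)]{GEE}
Shen C, Wang Q, Priebe CE (2021) One-hot graph encoder embedding. arXiv:2109.13098.

\bibitem[Shen et~al.(2023)]{Fusion}
Shen C, Priebe CE, Larson J, Trinh H (2023) Synergistic graph fusion via encoder embedding. arXiv:2303.18051.

\bibitem[Shen et~al.(2025)]{Principal}
Shen C, Dong Y, Priebe CE, Larson J, Trinh H, Park Y (2025) Principal graph encoder embedding and principal community detection. arXiv:2501.14939.

\end{thebibliography}

\end{document}
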